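\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Deriving the Optimal Multi-class Adversarial $0-1$ Loss\\ from Minimal Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defense against adversarial examples can be judged by its distance from the best loss that any classifier attains. For discrete multi-class data, Dai et al.\ identified this loss by proving that the achievable robust accuracy vectors are the fractional vertex packings of a conflict hypergraph. We give a simpler proof of their theorem. Instead of building a classifier from a packing and verifying it, we examine a minimal set of examples whose accuracy targets cannot be met together. Such a set never repeats a label, so it is a hyperedge. One chain of three equivalences then gives both directions of the theorem. The version with side information follows as a special case.
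\end{abstract}

\section{Introduction}
When an attacker may perturb test inputs, some loss is unavoidable, because examples of different classes can be made to look identical. Bhagoji et al.~\cite{bhagoji} described the resulting limits for two classes by a conflict graph. The main theorem of Dai et al.~\cite[Lemma~1 and Corollary~1]{dai} does so for any number of classes: a vector of per-example accuracy targets can be met exactly when it sums to at most one on each hyperedge of a \emph{conflict hypergraph}. The optimal loss is therefore given by a linear program.

The proof in \cite{dai}, like the recent one of Zhang et al.~\cite{zhang}, treats the two directions separately. For sufficiency, it defines a score for each class as a supremum of targets, sets aside the classes with zero score, and selects an example from each remaining class. It then compares the sum of the suprema with the sums over these selections, and completes the scores to a classifier.

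Our \textbf{main contribution} is \emph{a proof that needs neither the scores nor the comparison of suprema}. It rests on one remark: of two lower bounds on the same probability, one is redundant. A minimal contradictory set of targets thus has distinct labels, which is what the definition of a hyperedge asks for. Our \textbf{second contribution} is to \emph{obtain the variants of the theorem from the same argument}. The side-information version, from which Dai et al.\ deduce their main theorem, is the same statement on a larger input space, so class lists need not be carried through the proof.

We state the theorem in \S\ref{sec:main} and its variants in \S\ref{sec:variants}, and compare with earlier work in \S\ref{sec:discussion}. Appendix~\ref{app:proofs} contains all proofs.

\section{Characterizing the Achievable Accuracies}\label{sec:main}
This section sets up the game and states the main theorem. We let the attacker's options depend on the label as well as the input. This slightly widens the setting of \cite{dai} and costs nothing in the proof.

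\subsection{Problem Formulation}
\noindent\textbf{Notation.} Let $P$ be a discrete distribution on $\mcX\times[K]$, with support $\mcV$ and probability vector $p$. The support may be finite, as in \cite{dai}, or countable. We write $y_v$ for the label of $v\in\mcV$, and $\Delta$ for the set of probability vectors in $\R^K$.

\medskip
\noindent\textbf{The game.} Each example $v$ has a nonempty set $N_v\subseteq\mcO$ of \emph{observations} that the attacker can present in its place. The game of \cite{dai} has $\mcO=\mcX$ and $N_{(x,y)}=N(x)$, where $N(x)$ is an arbitrary set containing $x$. A soft classifier is any function $h:\mcO\to\Delta$. Its robust accuracy on $v$ and the optimal $0-1$ loss are
\[
q(h)_v=\inf_{o\in N_v}h(o)_{y_v},
\qquad
L^*=1-\sup_h\, p^Tq(h).
\]

\begin{definition}
A vector $q\in\R^{\mcV}$ is \emph{achievable} if $\zero\le q\le q(h)$ for some soft classifier $h$. We denote the set of achievable vectors by $\mcP$.
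\end{definition}

\subsection{Linear Program for the Optimal Loss}
\begin{definition}
A \emph{hyperedge} is a nonempty set $e\subseteq\mcV$ whose members have distinct labels and satisfy $\bigcap_{v\in e}N_v\neq\emptyset$. The \emph{conflict hypergraph} is $(\mcV,\mcE)$, where $\mcE$ is the set of hyperedges. Its incidence matrix $B$ acts by $(Bq)_e=\sum_{v\in e}q_v$.
\end{definition}

\begin{lemma}[Achievable accuracies; Dai et al.~\cite{dai}]\label{lem:main}
$\mcP=\{q\in\R^{\mcV}: q\ge\zero,\ Bq\le\one\}$.
\end{lemma}

\begin{corollary}[Optimal loss; Dai et al.~\cite{dai}]\label{cor:lp}
An optimal soft classifier exists, and
\[
1-L^*=\max\{p^Tq: q\ge\zero,\ Bq\le\one\}.
\]
\end{corollary}

If the sets $N_v$ are measurable, both statements also hold with classifiers required to be measurable. See Appendix~\ref{app:proofs} for the proofs.

\paragraph{A three-class example.} Suppose that four examples with labels $1,1,2,3$ and targets $0.2,0.5,0.3,0.3$ share an observation. The classifier's output $u$ at that observation must satisfy
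\[
u_1\ge0.2,\qquad u_1\ge0.5,\qquad u_2\ge0.3,\qquad u_3\ge0.3 .
\]
These inequalities have no solution in $\Delta$. The first follows from the second and plays no part in the contradiction. The other three come from a hyperedge whose targets sum to $1.1$. The proof shows that every failure has this form.

\section{Varying the Game}\label{sec:variants}
Dai et al.\ bound the optimal loss from below by giving the classifier side information, and from above by restricting it to hard decisions. Our argument characterizes both games.

\subsection{Side information and truncated hypergraphs}
Fix $1\le m\le K$, and require the attacker to reveal, along with the observation, a list of $m$ classes of its choice that includes the true one.\footnote{The attacker maximizes the loss over both choices, as in Definition~3 and Lemma~2 of \cite{dai}.} This is the game of \S\ref{sec:main} with
\begin{equation}\label{eq:lift}
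\mcO'=\mcO\times\binom{[K]}{m},
\qquad
N'_v=N_v\times\Big\{C\in\binom{[K]}{m}: y_v\in C\Big\}.
\end{equation}
Write $\mcP_m$ and $L^*(m)$ for its achievable set and optimal loss. Let $B^{\le m}$ consist of the rows of $B$ indexed by hyperedges of size at most $m$.

\begin{lemma}[Side information; Dai et al.~\cite{dai}]\label{lem:side}
$\mcP_m=\{q\in\R^{\mcV}:q\ge\zero,\ B^{\le m}q\le\one\}$, and $1-L^*(m)=\max_{q\in\mcP_m}p^Tq$.
\end{lemma}

\subsection{Other losses and hard classifiers}
The reduction to hyperedges only compares targets and never adds them. It therefore applies to any kind of output and any loss.

\begin{lemma}[Reduction to hyperedges]\label{lem:general}
Let $\mcV$ be finite, let $A$ be a nonempty set of outputs, let $\ell:A\times[K]\to\R\cup\{\infty\}$, and let $t\in\R^{\mcV}$. Some $h:\mcO\to A$ has $\sup_{o\in N_v}\ell(h(o),y_v)\le t_v$ for all $v\in\mcV$ if and only if, for each hyperedge $e$, some $a\in A$ has $\ell(a,y_v)\le t_v$ for all $v\in e$.
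\end{lemma}

\begin{corollary}[Hard classifiers; Dai et al.~\cite{dai}]\label{cor:hard}
For finite $\mcV$, the largest expected robust accuracy of a classifier $h:\mcO\to[K]$ is the maximum of $P(S)$ over the sets $S\subseteq\mcV$ that contain no hyperedge of size two.
\end{corollary}

\section{Discussion and Related Work}\label{sec:discussion}
\noindent\textbf{Related Work:} The closest work is that of Dai et al.~\cite{dai}, whose statements we reprove. Their construction by class-wise suprema extends the two-class construction of Bhagoji et al.~\cite{bhagoji}. Zhang et al.~\cite{zhang} use it to treat countable supports with measurable classifiers, so that extension is not new here. They also point out that Feige, Mansour and Schapire~\cite{feige} had obtained a fractional packing formula for a finite corruption game, again using class-wise maxima; we rely on their account of that paper. Gnecco Heredia et al.~\cite{gnecco} rederive the formulas for the optimal soft and hard losses under $\ell_p$ attacks, in order to study the benefit of randomization.

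Garc\'ia Trillos, Jacobs and Kim~\cite{mot} handle general distributions through optimal transport. Garc\'ia Trillos and Garc\'ia Trillos~\cite{general} extend this to convex losses, and their dual constraints are a convex counterpart of the condition in Lemma~\ref{lem:general}. Passing to a minimal family with empty intersection is a standard device in the study of Helly-type theorems~\cite{dgk}. In a different decision problem, Li and Shen~\cite{li} take minimal incompatible groups as hyperedges and bound their size by Helly's theorem. We borrow the device, but use neither Helly's theorem nor duality.

\medskip
\noindent\textbf{Discussion and Limitations:} The proofs in \cite{dai,zhang} are already short and elementary, and ours shares two facts with them. The larger of two targets for one class implies the smaller, and a nonnegative vector with sum at most one lies below a probability vector. The simplification is that nothing further is needed. Applying the first fact to a single pair in a minimal set replaces the score functions, the separate treatment of zero scores, the simultaneous selection of examples, and the exchange of a sum with suprema. The second fact is then used only on a single hyperedge. Our proof does not display a formula for the optimal classifier, so for computing one the class-wise maximum remains the natural choice. Distributions that are not discrete are outside the scope of this paper, as they are of \cite{dai}.

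\appendix
\section{Proofs}\label{app:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $q\ge\zero$. Call $S\subseteq\mcV$ an \emph{obstruction} if no $u\in\Delta$ satisfies $u_{y_v}\ge q_v$ for all $v\in S$. With $\mcV(o)=\{v:o\in N_v\}$, we have
\begin{align*}
q\notin\mcP
&\iff \text{some $\mcV(o)$ is an obstruction} \tag{a}\\
&\iff \text{some hyperedge is an obstruction} \tag{b}\\
&\iff \textstyle\sum_{v\in e}q_v>1\text{ for some hyperedge $e$.} \tag{c}
\end{align*}

(a) The inequality $q\le q(h)$ says that $h(o)_{y_v}\ge q_v$ for every $o$ and every $v\in\mcV(o)$, and the values $h(o)$ can be chosen independently of each other.

(b) If $\mcV(o)$ is an obstruction, take a minimal obstruction $e\subseteq\mcV(o)$. (For infinite $\mcV(o)$, first pass to a finite obstruction, which exists because the inequalities define closed subsets of the compact set $\Delta$.) The set $e$ is nonempty. If two of its members had the same label, one of their inequalities would imply the other, contradicting minimality. So $e$ is a hyperedge. Conversely, each hyperedge lies in some $\mcV(o)$, and supersets of obstructions are obstructions.

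(c) Nonnegative lower bounds on distinct coordinates of a probability vector can be met exactly when they sum to at most one, since any remaining mass can be placed anywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Since $p\ge\zero$, we have $\sup_hp^Tq(h)=\sup_{q\in\mcP}p^Tq$. By Lemma~\ref{lem:main}, $\mcP$ is the stated feasible set, a nonempty closed subset of the compact space $[0,1]^{\mcV}$. The objective is continuous there, being a finite or uniformly convergent sum. It therefore has a maximizer, and any classifier achieving that maximizer is optimal.
\end{proof}

\subsection{The variants}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
Let $e\subseteq\mcV$ be nonempty with distinct labels. These labels fit in one list of size $m$ exactly when $|e|\le m$. So the sets $N'_v$ in \eqref{eq:lift}, for $v\in e$, have a common point exactly when $e\in\mcE$ and $|e|\le m$. The incidence matrix of the game \eqref{eq:lift} is thus $B^{\le m}$, and Lemma~\ref{lem:main} and Corollary~\ref{cor:lp} apply.
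\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Call $S$ an obstruction if no $a\in A$ satisfies $\ell(a,y_v)\le t_v$ for all $v\in S$. Of two such inequalities with the same label, one implies the other. Steps (a) and (b) therefore apply unchanged, and show that the required $h$ fails to exist exactly when some hyperedge is an obstruction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Given $S\subseteq\mcV$, apply Lemma~\ref{lem:general} with $A=[K]$, the $0-1$ loss, and $t_v=0$ on $S$ and $t_v=1$ elsewhere. A single label meets the targets on a hyperedge $e$ exactly when $|e\cap S|\le1$. Nonempty subsets of hyperedges are hyperedges, so some hard classifier is robustly correct on all of $S$ exactly when $S$ contains no hyperedge of size two. The expected robust accuracy of a hard classifier is the probability of the set on which it is robustly correct, and the claim follows.
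\end{proof}

\begin{proof}[Proof of the measurability claim]
Let the sets $N_v$ be measurable and let $q\in\mcP$. We need a measurable classifier achieving $q$. If $\mcV$ is finite, choose the value $h(o)$ in step (a) as a function of the set $\mcV(o)$. Then $h$ is constant on each of the finitely many measurable cells $\{o:\mcV(o)=S\}$.

If $\mcV$ is countably infinite, the finite case gives a measurable $h_n$ that meets the targets of the first $n$ examples. The coordinatewise limit $g=\liminf_n h_n$ is measurable and nonnegative, meets every target, and satisfies $\sum_y g(o)_y\le\liminf_n\sum_y h_n(o)_y=1$. Adding $1-\sum_y g(o)_y$ to its first coordinate gives the required classifier.
\end{proof}

\end{document}
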